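\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ww}{w}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ein}{\epsilon_{in}}
\newcommand{\eout}{\epsilon_{out}}

\title{Algebraic network reconstruction by breaking ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Harrington, Stillman, and Veliz-Cuba
that the wiring diagram of a monotone discrete dynamical system can be
recovered from enough slightly noisy data. The proof is an induction on the
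number of entries in which two points agree: we break one tie in both
directions and subtract. It needs neither interpolation nor minimal primes. It
also shows that random sampling can be replaced by any sufficiently dense
sample, and that the method detects when a function is not monotone.
\end{abstract}

\section{Introduction}

A common model of a biological network is a map
$f=(f_1,\ldots,f_n):[0,1]^n\to[0,1]^n$, iterated in discrete time. Its wiring
diagram records which variables activate and which repress each $f_j$. The
network reconstruction problem asks for this diagram when only finitely many
values of $f$ have been measured.

Over finite state spaces, the problem was translated into commutative algebra
in \cite{JLSS}, and with signs in \cite{VC}. Data sets that determine a unique
diagram were studied in \cite{DFRSV,VND}. Harrington, Stillman, and Veliz-Cuba
\cite{HSV} carried the signed method over to continuous state spaces. Their
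main result \cite[Theorem~4.7]{HSV} concerns a continuous monotone function
sampled uniformly at random, with small errors in both inputs and outputs. It
says that, almost surely, the ideal built from the data is eventually the ideal
of the true diagram, and the true diagram is eventually the only minimal one
consistent with the data. Their Theorems~3.6 and~4.2 are the cases of no noise
and of output noise only.

The only earlier proof that we know is the one in \cite{HSV}. For each edge it
takes two points that differ in one entry, moves them off the boundary, and
replaces one of them by $2^{n-1}$ nearby points. It then chooses neighborhoods
and noise bounds for this whole configuration, and uses that the resulting
$2^{n-1}$ products generate a linear polynomial. The link between ideals and
consistent diagrams is developed separately, through monotone multilinear
interpolation and minimal primes
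\cite[Theorems~2.11 and~4.8, Propositions~3.4 and~3.5]{HSV}.

Our aim is to reach the same conclusions with less. We prove a stronger claim:
fine enough data recover the polynomial of \emph{every} pair of points along
which the function increases. This claim can be proved by induction, one pair
at a time. Noise appears only in the base case, the algebra is a single
subtraction, and boundary points need no special care. The statement about
consistent diagrams then follows by applying one easy inclusion to a competing
function.

That inclusion (Lemma~\ref{lem:upper}) is a streamlined form of an argument in
\cite{HSV}, and the idea of perturbing a pair that differs in one entry also
comes from there. The subtraction is the resolution rule of propositional
logic. Jeffs, Omar, and Youngs \cite[Lemma~6.1]{JOY} use the same algebraic
induction over $\mathbb{F}_2$ to write a pseudomonomial as a sum of indicator
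pseudomonomials. Our contribution is to run the induction on pairs of points,
where it does the analytic and the algebraic work together. No result of these
papers is assumed.

Section~\ref{sec:pre} fixes terminology and Section~\ref{sec:alg} introduces
the ideals. The main theorem is proved in Section~\ref{sec:main}.
Section~\ref{sec:ext}, which the proof does not use, treats noise thresholds
and other domains, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

The coordinate functions of $f$ can be treated separately, so we work with one
function $h:X\to[0,1]$, where $X=[0,1]^n$. Distances are measured in the
maximum norm. We call $h$ \emph{monotone} if, for each $i$, it is nondecreasing
in $x_i$ or nonincreasing in $x_i$. In \cite{HSV}, monotone functions are
continuous by convention (Remark~2.2 there).

\begin{definition}
A \emph{signed variable} is a pair $(x_i,s)$ with $s\in\{1,-1\}$. A
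\emph{local wiring diagram} is a set of signed variables in which no variable
has both signs. A \emph{witness} for $(x_i,s)$ is a pair of points $a,b\in X$
that differ only in the $i$-th entry and satisfy
\[
\sgn(b_i-a_i)=s,\qquad h(a)<h(b).
\]
We write $\ww(h)$ for the set of signed variables that have a witness.
\end{definition}

Thus $\ww(h)$ is a local wiring diagram exactly when $h$ is monotone. In that
case it lists the activators and repressors of $h$, as in
\cite[Definition~2.3]{HSV}.

\begin{definition}
A \emph{data set $D$ for $h$} consists of noise bounds
$\epsilon=(\ein,\eout)$ and, for each point $p$ of a finite set
$P\subseteq X$, an observation
$(\tilde p,\tilde h(p))\in\mathbb{R}^n\times\mathbb{R}$ with
\[
\|\tilde p-p\|\le\ein,\qquad |\tilde h(p)-h(p)|\le\eout .
\]
A local wiring diagram $w$ is \emph{consistent} with $D$ if
$\ww(h^*)\subseteq w$ for some continuous monotone $h^*:X\to[0,1]$ that agrees
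with $h$ on $P$. The set of consistent diagrams is $W_D$.
\end{definition}

This is the notion of consistency used in \cite{HSV}, both for exact and for
noisy data. We assume nothing about the errors beyond their bounds.

\section{Algebraic encoding of the data}\label{sec:alg}

Let $R=\mathbb{R}[x_1,\ldots,x_n]$. For a set $w$ of signed variables, put
$\I_w=\langle x_i-s:(x_i,s)\in w\rangle$. If $w$ is a local wiring diagram,
then
\begin{equation}\label{eq:read}
x_i-s\in\I_w\iff(x_i,s)\in w\qquad(s=\pm1).
\end{equation}
To see this, evaluate at the point whose $j$-th entry is the sign of $x_j$ in
$w$, or $0$ if $x_j$ does not occur in $w$.

\begin{definition}\label{def:ideal}
For $d\in\mathbb{R}^n$ and $r\ge0$, let
\[
G_r(d)=\prod_{(x_i,s)\,:\ s\,d_i>-2r}(x_i-s),
\qquad
G(d)=G_0(d)=\prod_{d_i\ne0}(x_i-\sgn d_i).
\]
The ideal of a data set $D$ is
\[
\I_{\epsilon,D}=\big\langle\, G_{\ein}(\tilde p'-\tilde p)\ :\ p,p'\in P,\quad
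\tilde h(p')-\tilde h(p)>2\eout\,\big\rangle .
\]
\end{definition}

The $i$-th entry contributes to $G_r(d)$ the factor $x_i^2-1$ if $|d_i|<2r$,
the factor $x_i-\sgn d_i$ if $|d_i|\ge2r$ and $d_i\neq0$, and nothing if
$d_i=r=0$. So $\I_{\epsilon,D}$ is exactly the ideal of
\cite[Definitions~4.4 and~4.5]{HSV}. For $\ein=0$ and for $\epsilon=(0,0)$ it
is the ideal of their Definitions~4.1 and~3.3, respectively.

\begin{lemma}\label{lem:upper}
If $D$ is a data set for a function $h$, then
$\I_{\epsilon,D}\subseteq\I_{\ww(h)}$.
\end{lemma}

\begin{proof}
If $\tilde h(p')-\tilde h(p)>2\eout$, then $h(p)<h(p')$. Turn $p$ into $p'$
one entry at a time. Some step increases $h$, and so is a witness for
$(x_i,s)$, where $i$ is the entry changed and $s=\sgn(p_i'-p_i)$. Since
$s(\tilde p'_i-\tilde p_i)\ge|p'_i-p_i|-2\ein>-2\ein$, the generator
$G_{\ein}(\tilde p'-\tilde p)$ is a multiple of $x_i-s\in\I_{\ww(h)}$.
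\end{proof}

\section{Network reconstruction from noisy data}\label{sec:main}

We now prove the opposite inclusion for data that are dense and accurate.

\begin{definition}
A data set is \emph{$\delta$-fine} if $\ein,\eout\le\delta$ and every point of
$X$ is within $\delta$ of a point of $P$. Let $\J$ be the set of $F\in R$ for
which there is a $\delta>0$ such that $F\in\I_{\epsilon,D}$ for all
$\delta$-fine data sets $D$ for $h$.
\end{definition}

Finitely many elements of $\J$ can share one $\delta$, namely the smallest of
theirs. In particular, $\J$ is an ideal.

\begin{lemma}\label{lem:ties}
If $h$ is continuous and $h(a)<h(b)$, then $G(b-a)\in\J$.
\end{lemma}

\begin{proof}
We use induction on the number of \emph{ties}, that is, indices $j$ with
$a_j=b_j$.

Suppose there are none. Choose $\delta>0$ so small that $|b_i-a_i|>6\delta$
for all $i$, and $h(p')-h(p)>4\delta$ whenever $p$ and $p'$ are within $\delta$
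of $a$ and $b$, respectively. A $\delta$-fine data set contains such points
$p,p'$, and they satisfy $\tilde h(p')-\tilde h(p)>2\eout$. Each
$\tilde p'_i-\tilde p_i$ is within $4\delta$ of $b_i-a_i$, so it has the same
sign as $b_i-a_i$ and its absolute value exceeds $2\ein$. Hence
$G(b-a)=G_{\ein}(\tilde p'-\tilde p)$ is a generator of $\I_{\epsilon,D}$.

Now suppose $a_j=b_j$. Form $a'$ and $b'$ from $a$ and $b$ by replacing this
common entry with a different number $t\in[0,1]$, close enough to it that
$h(a')<h(b)$ and $h(a)<h(b')$. The pairs $(a',b)$ and $(a,b')$ have one tie
fewer, and they break the tie in opposite directions. By induction, $\J$
contains both
\[
(x_j+1)\,G(b-a)\qquad\text{and}\qquad(x_j-1)\,G(b-a).
\]
Subtracting gives $G(b-a)\in\J$.
\end{proof}

\begin{theorem}\label{thm:main}
For every continuous $h:X\to[0,1]$ there is a $\delta>0$ such that every
$\delta$-fine data set $D$ for $h$ satisfies
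\[
\I_{\epsilon,D}=\I_{\ww(h)}
\qquad\text{and}\qquad
W_D=\{\text{local wiring diagrams } w:\ \ww(h)\subseteq w\}.
\]
\end{theorem}

\begin{proof}
A witness $a,b$ for $(x_i,s)$ has $G(b-a)=x_i-s$. By Lemma~\ref{lem:ties}, the
finitely many generators of $\I_{\ww(h)}$ therefore lie in $\J$. Take one
$\delta$ for all of them. Then $\I_{\ww(h)}\subseteq\I_{\epsilon,D}$ for every
$\delta$-fine $D$, and Lemma~\ref{lem:upper} gives equality.

Let $w\in W_D$, with corresponding function $h^*$. Then $D$ is also a data set
for $h^*$, so Lemma~\ref{lem:upper} gives
$\I_{\ww(h)}=\I_{\epsilon,D}\subseteq\I_{\ww(h^*)}\subseteq\I_w$. By
\eqref{eq:read}, $\ww(h)\subseteq w$. Conversely, if a local wiring diagram $w$
contains $\ww(h)$, then $h$ is monotone and $h^*=h$ shows that $w\in W_D$.
\end{proof}

The main theorem of \cite{HSV} follows, in both of its formulations.

\begin{corollary}[{\cite[Theorems~3.6, 4.2, and~4.7]{HSV}}]\label{cor:main}
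Let $h:X\to[0,1]$ be continuous and monotone, and let $D_N$ consist of the
observations at the first $N$ of a sequence of independent uniform points of
$X$. If $\ein$ and $\eout$ are small enough, then with probability $1$, for all
large $N$, we have $\I_{\epsilon,D_N}=\I_{\ww(h)}$ and $\ww(h)$ is the unique
minimal element of $W_{D_N}$.
\end{corollary}

\begin{proof}
Take $\delta$ from Theorem~\ref{thm:main}, let $\ein,\eout\le\delta$, and
divide $X$ into finitely many cubes of side at most $\delta$. With probability
$1$ every cube receives a sample point, and from then on $D_N$ is
$\delta$-fine.
\end{proof}

\begin{example}
Let $h(x)=x_1/(1+x_2)$. The witness $a=(0,0)$, $b=(1,0)$ for $(x_1,1)$ has a
tie in its second entry, and random samples almost surely have no ties. Taking
$t=\frac12$ gives $a'=(0,\frac12)$ and $b'=(1,\frac12)$. Observations near
$(a',b)$ yield $(x_1-1)(x_2+1)$, and observations near $(a,b')$ yield
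$(x_1-1)(x_2-1)$. The difference is $2(x_1-1)$.
\end{example}

\begin{remark}
If $h$ is continuous but not monotone, then $\I_{\ww(h)}$ contains $x_i-1$ and
$x_i+1$ for some $i$. So fine enough data give $\I_{\epsilon,D}=R$ and
$W_D=\emptyset$. Over finite state spaces, these two polynomials were noted to
rule out a monotone model in \cite[Proposition~3.8]{VND}.
Theorem~\ref{thm:main} shows that, for continuous functions, this obstruction
always appears in the end.
\end{remark}

\begin{remark}
Unrolled, the induction reaches the same $2^{n-1}$ sign patterns per edge that
are constructed in \cite{HSV}. The data really must contain that many. If no
two observed inputs agree in any entry, then each generator of
$\I_{\epsilon,D}$ is nonzero at no more than one point of $\{1,-1\}^n$, whereas
$x_i-s$ is nonzero at $2^{n-1}$ of them.
\end{remark}

\section{Noise thresholds and other domains}\label{sec:ext}

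The same induction gives an explicit $\delta$ and accounts for the side remarks
made in \cite{HSV}. For continuous nonconstant $h$, let $M$ be the minimum,
over $(x_i,s)\in\ww(h)$, of the largest value of $h(b)-h(a)$ on a witness for
$(x_i,s)$.

\begin{remark}[An explicit bound]
If $h$ is $L$-Lipschitz, then any positive $\delta<M/(16L+4)$ works in
Theorem~\ref{thm:main}. Indeed, $M\le L$, so $7\delta<\frac12$. Start from a
witness with $h(b)-h(a)\ge M$, for which $|b_i-a_i|\ge M/L>6\delta$, and break
each tie with $|t-a_j|=7\delta$. No entry moves twice, so the sample points in
the base case lie within $8\delta$ of the original $a$ and $b$. Hence
$h(p')-h(p)\ge M-16L\delta>4\delta$, as required. If $\ein,\eout\le\delta$ and
$m=\lceil1/\delta\rceil$, then reconstruction from $N$ uniform points fails
with probability at most $m^n(1-m^{-n})^N$.
\end{remark}

\begin{remark}[Output noise only]
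Suppose $\ein=0$ and the output errors $\eta$ are independent, identically
distributed, independent of the sample points, and satisfy
$\mathrm{Prob}(|\eta|\le r)>0$ for all $r>0$. Then Corollary~\ref{cor:main}
holds whenever $2\eout<M$. Indeed, almost surely the observations accumulate at
every point of the graph of $h$. Repeat the proof of Lemma~\ref{lem:ties} for
pairs with $h(b)-h(a)>2\eout$, replacing $\J$ by the increasing union
$\bigcup_N\I_{\epsilon,D_N}$. The base case holds by accumulation and the
inductive step is unchanged. Now finish as in Theorem~\ref{thm:main}. This is
the threshold given in the proof of \cite[Theorem~4.2]{HSV}, except that the
inequality has to be strict: for $h=x_1$, zero errors, and $\eout=\frac12$, the
ideal has no generators.
\end{remark}

\begin{remark}[Domains and distributions]
We may take $X$ to be any product of nondegenerate intervals, and $h$ to be
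real-valued. In the definition of $\delta$-fine, require only the points of $X$
of norm at most $1/\delta$ to be within $\delta$ of $P$. In the base case, also
take $\delta$ small enough that $\|a\|,\|b\|\le1/\delta$. Since a bounded set
is covered by finitely many small balls, Corollary~\ref{cor:main} then holds
for any distribution that gives positive probability to every nonempty open
subset of $X$.
\end{remark}

\begin{remark}[Discontinuous functions]
The proof of Lemma~\ref{lem:ties} needs only that $\sup_U h<\inf_V h$ for some
neighborhoods $U$ of $a$ and $V$ of $b$, a property that passes to nearby
pairs. So the equality of ideals in Theorem~\ref{thm:main} holds as long as
each element of $\ww(h)$ has a witness at whose two points $h$ is continuous.
It is not enough that the discontinuities form a null set, as suggested at the
end of the proof of \cite[Theorem~3.6]{HSV}. For example, uniform samples
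almost surely cannot distinguish the indicator function of $\{x_1=1\}$ from
zero.
\end{remark}

\section{Conclusions}\label{sec:conc}

The reconstruction theorem of \cite{HSV} rests on two facts. A pair of points
without ties keeps its polynomial under small errors, and the polynomial of a
pair with a tie is a linear combination of those of two pairs with fewer ties.
Monotonicity serves only to make $\ww(h)$ a wiring diagram, and randomness only
to make the sample dense. The argument also shows where the cost of generic
sampling lies, since each tie that must be broken doubles the number of pairs
needed. This supports designing experiments in which few inputs change at a
time, as proposed for finite systems in \cite{DFRSV}.

\end{document}
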